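\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\T}{\mathfrak{T}}
\newcommand{\SL}{\mathfrak{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{A Short Proof of Multipartite Monotonicity\\ for Secure Sampling by Public Discussion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Banerjee's theorem that the assisted residual information region of $K$ finite sources is a monotone region for secure sampling. One inequality, valid for any two jointly distributed $K$-tuples, yields all three monotonicity properties as well as continuity. The underlying coding theorem is proved by a greedy packing, without random codes or binning. Two clauses of the original statement must be made precise, and we show by example that their unrestricted readings are false: a coalition must either pool its variables or have its members' leakages bounded, and superadditivity for dependent tuples needs a correction term.
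\end{abstract}

\section{Introduction}

Alice, Bob and their colleagues each hold one component of a correlated source. By talking over a public channel, they would like to turn it into a sample of another joint distribution, without anyone learning more about the other outputs than her own output reveals. To prove that such a conversion is impossible, or that it consumes many copies of the source, one looks for a \emph{monotone}: a feature of joint distributions that secure protocols can change in one direction only.

Cerf, Massar and Schneider \cite{CMS} showed that total correlation is monotone under local operations and public communication. Wolf and Wullschleger \cite{WW} found three monotones for secure two-party computation. Prabhakaran and Prabhakaran \cite{PP10,PP14} identified these as the axis intercepts of a monotone \emph{region}, and considered more parties in \cite{PP12}. For pairs, Csirmaz \cite{Cs} gives a compact proof that the region is additive, and Matveev and Romashchenko \cite{MR} treat additivity through a support function. Banerjee \cite{Ban} defined a $(K+1)$-dimensional region $\T$ by means of a coding problem. The main theorem of that paper \cite[Theorem~5]{Ban} says that $\T$ is a monotone region.

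The proof in \cite{Ban} checks three monotonicity conditions separately, each on three kinds of coordinates. For additivity, convexity, continuity and the achievability half of the coding theorem, it relies on analogy with the case $K=2$. There, continuity needs a lemma of its own \cite[Lemma~2.6]{PP14}, and achievability rests on Wyner--Ziv coding \cite[Sec.~II-F]{PP10}.

\emph{Contributions}. We prove the theorem for all $K\geq2$ and all finite alphabets, starting from the operational definition of $\T$. There are two simplifications. First, a comparison lemma with a two-estimate proof (Lemma~\ref{lem}) replaces the three monotonicity arguments and the continuity argument. Second, achievability needs no rate-distortion theory: we cut the source space into cells greedily, and tell each party which of the cells consistent with its observation is the right one. Our additivity and convexity arguments are the known ones, written for $K$ parties. Besides elementary properties of entropy, we use only the weak law of large numbers and Carath\'eodory's theorem.

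The clauses of \cite[Definition~3]{Ban} on coalitions and on dependent tuples have readings under which the theorem is false. We state the valid forms in Definition~\ref{def:mon} and Theorem~\ref{thm:main}, and refute the unrestricted ones in Proposition~\ref{prop}.

\section{Preliminaries}

All random variables (RVs) have finite alphabets, logarithms are binary, and $h$ is the binary entropy function. Let $\cA=\{1,\dots,K\}$ with $K\geq 2$. In a $K$-tuple $X=(X_1;\dots;X_K)$, party $a$ holds $X_a\in\mathcal{X}_a$. We put $N=\prod_a|\mathcal{X}_a|$ and $X_{\cT}=(X_a)_{a\in\cT}$. For two $K$-tuples, $XY$ is the $K$-tuple in which party $a$ holds $X_aY_a$. The tuple $X^n$ consists of $n$ independent copies of $X$, and $*$ denotes a constant. Vectors are compared coordinate-wise, and sums of sets are Minkowski sums. Adding a scalar to a vector or region adds it to every coordinate.

The \emph{total correlation} of $X$ given an RV $Q$ is
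\begin{align}
C(X|Q)&=\sum\nolimits_a H(X_a|Q)-H(X|Q)\label{eq:C}\\
&=\sum\nolimits_{a\geq2} I(X_a;X_1\dots X_{a-1}|Q).\label{eq:C2}
\end{align}
Define $\Delta(X|Q)=(\Delta_1,\dots,\Delta_K,\Delta_0)$ by $\Delta_0=C(X|Q)$ and
\begin{align}
\Delta_a&=I(X;Q|X_a)\nonumber\\
&=H(X|X_a)+H(X_a|Q)-H(X|Q),\quad a\in\cA.\label{eq:D}
\end{align}
(In \cite{Ban}, $\Delta_0$ and $\Delta_a$ are called $\Delta_1$ and $\Delta_{2a}$.) In terms of mutual informations,
\begin{equation}\label{eq:J}
\begin{aligned}
\Delta_a&=I(X;Q)-I(X_a;Q),\\
\Delta_0&=C(X)+I(X;Q)-\sum\nolimits_a I(X_a;Q),
\end{aligned}
\end{equation}
where $C(X)=C(X|*)$. The \emph{single-letter region} is
\[
\SL(X)=\{R\in\mathbb{R}_+^{K+1}: R\geq\Delta(X|Q)\text{ for some }p_{Q|X}\}.
\]

\section{Main contributions}

\subsection{The Assisted Residual Information Region}

A genie who sees $X^n$ sends each party $a$ a private message $M_a=f_a(X^n)$. The party then computes an integer $W_a=g_a(X_a^n,M_a)$. The aim is to agree on a value that leaves little dependence among the sources.

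\begin{definition}[\cite{Ban}]\label{def:T}
The region $\T(X)$ consists of all $(R_1,\dots,R_K,R_0)\in\mathbb{R}_+^{K+1}$ with the following property. For every $\epsilon>0$ and all large $n$, there are deterministic maps $f_a,g_a$ such that, for all $a,b\in\cA$, the message $M_a$ takes at most $2^{n(R_a+\epsilon)}$ values and
\[
\Pr\{W_a\neq W_b\}\leq\epsilon,\qquad C(X^n|W_a)\leq n(R_0+\epsilon).
\]
\end{definition}

\begin{theorem}\label{thm:code}
$\T(X)=\SL(X)$.
\end{theorem}

The proof is in the Appendix. It uses the additivity, convexity and closure of $\SL$, which we establish below directly from the definition of $\SL$.

\subsection{Monotonicity for Secure $K$-party Sampling}

Consider semi-honest parties who start from a setup, toss private coins and broadcast messages. Party $a$ ends with a view $V_a$ and outputs a function $Y_a$ of it. The \emph{leakage} to a coalition $\cT\subset\cA$ is
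\[
\ell_{\cT}=I(V_{\cT};Y_{\cA\setminus\cT}|Y_{\cT}),
\]
and we write $\ell_a$ for $\ell_{\{a\}}$. Following \cite{Ban}, a protocol is \emph{$(\delta,t)$-private}, where $1\leq t<K$, if $\sum_{|\cT|\leq t}\ell_{\cT}\leq\delta$. Such a protocol meets both hypotheses in condition 3 below for every coalition of size at most $t$.

\begin{definition}\label{def:mon}
A map $\mathcal{M}$ from $K$-tuples to upward closed subsets of $\mathbb{R}_+^d$ is a monotone region if it has these properties.
\begin{trivlist}
\item \emph{1) Local operations:} If $X_{\cA\setminus i}-X_i-Z$ is a Markov chain and $Y$ is $X$ with $X_i$ replaced by $X_iZ$, then $\mathcal{M}(Y)\supseteq\mathcal{M}(X)$.

\item \emph{2) Public communication:} If $F$ is a function of one $X_i$ and $Y_a=X_aF$ for all $a$, then $\mathcal{M}(Y)\supseteq\mathcal{M}(X)$.

\item \emph{3) Statistically secure sampling:} Let $Y$ and $V_{\cT}$ be jointly distributed, and put $V_a=*$ for $a\notin\cT$. If $\ell_a\leq\delta$ for every $a\in\cT$, then
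\begin{equation}\label{eq:sec}
\mathcal{M}(Y)\supseteq\mathcal{M}(YV)+\delta.
\end{equation}
If instead $\ell_{\cT}\leq\delta$, then \eqref{eq:sec} holds after pooling, that is, after replacing $Y_a,V_a$ by $Y_{\cT},V_{\cT}$ for each $a\in\cT$.

\item \emph{4) Additivity:} If $X$ and $Y$ are independent, then $\mathcal{M}(XY)=\mathcal{M}(X)+\mathcal{M}(Y)$.

\item \emph{5) Continuity, convexity and closure:} On fixed alphabets, $\mathcal{M}(X)$ is continuous in $p_X$ for the Hausdorff distance. Each $\mathcal{M}(X)$ is convex and closed.
\end{trivlist}
\end{definition}

\begin{theorem}\label{thm:main}
For every $K\geq2$, the map $\T$ on $K$-tuples of finite RVs is a monotone region in the sense of Definition~\ref{def:mon}. Moreover, for arbitrarily dependent $X$ and $Y$,
\begin{equation}\label{eq:super}
\T(XY)+c\subseteq\T(X)+\T(Y),
\end{equation}
where $c_a=I(X;Y)-I(X_a;Y_a)$ for $a\in\cA$ and $c_0=0$.
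\end{theorem}

Conditions 1--3 and continuity all compare the regions of two tuples. We make this comparison once, assuming nothing about how the tuples are related.

\begin{lemma}[Comparison]\label{lem}
Let $X,Y$ be jointly distributed $K$-tuples, and let $F$ be a function of one component $X_i$. Put
\begin{align*}
d_a&=I(X_aF;Y|Y_a),\qquad a\in\cA,\\
d_0&=\sum\nolimits_a H(Y_a|X_aF)-H(Y|X).
\end{align*}
Then $\SL(Y)\supseteq\SL(X)+d$.
\end{lemma}

\begin{proof}
Given $p_{Q|X}$, draw $Q$ so that $Q-X-Y$ is a Markov chain. It suffices to show that $\Delta(Y|QF)\leq\Delta(X|Q)+d$. For $a\in\cA$,
\begin{align*}
I(Y;QF|Y_a)&\leq I(Y;X_aF|Y_a)+I(Y;Q|X_aY_aF)\\
&\leq d_a+H(Q|X_a)-H(Q|XY)\\
&=d_a+I(X;Q|X_a).
\end{align*}
For the last coordinate,
\begin{align*}
&C(Y|QF)\overset{\text{(a)}}{\leq}C(XY|QF)\\
&\quad\overset{\text{(b)}}{=}C(X|QF)+\sum\nolimits_aH(Y_a|X_aQF)-H(Y|X)\\
&\quad\overset{\text{(c)}}{\leq}C(X|Q)+d_0.
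\end{align*}
Step (a) holds term by term in \eqref{eq:C2}. Step (b) is the chain rule in \eqref{eq:C}, with $H(Y|XQF)=H(Y|X)$. For (c), conditioning on $F$ lowers both $H(X_i|Q)$ and $H(X|Q)$ by exactly $H(F|Q)$, and raises no $H(X_a|Q)$. Hence $C(X|QF)\leq C(X|Q)$.
\end{proof}

The auxiliary $QF$ is the one used for public communication in \cite{PP14,Ban}, and (a) and (c) are the monotonicity of total correlation \cite{CMS}. Related estimates are a shifted inclusion for two-party protocols \cite[proof of Theorem~1]{PPic} and the comparisons of total correlations in \cite[Sec.~4.3]{Aus}. Allowing an arbitrary coupling lets one estimate serve four purposes.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:code}, it is enough to prove every assertion for $\SL$. Except in 2), we apply Lemma~\ref{lem} with $F=*$.
\begin{trivlist}
\item 1) Each $X_a$ is a function of $Y_a$, so $d_a=0$. Also $d_0=H(Z|X_i)-H(Z|X)=0$.

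\item 2) Here $Y_a=X_aF$, so $d=0$.

\item 3) Take $X=YV$. Then $d=(\ell_1,\dots,\ell_K,0)$, and $\ell_a=0$ for $a\notin\cT$. After pooling, $d_a=\ell_{\cT}$ for $a\in\cT$ and the other coordinates are still zero. In either case $d\leq\delta$.

\item 4) We use the auxiliaries $Q$ and $XQ$, as is done for pairs in \cite{PP14} and \cite[Theorem~1]{Cs}. For any $X,Y,Q$,
\begin{align*}
H(XY|Q)&=H(X|Q)+H(Y|XQ),\\
H(X_aY_a|Q)&\geq H(X_a|Q)+H(Y_a|XQ).
\end{align*}
Since $H(X|X_a)+H(Y|Y_a)-H(XY|X_aY_a)=c_a$, substituting into \eqref{eq:C} and \eqref{eq:D} gives
\[
\Delta(XY|Q)+c\geq\Delta(X|Q)+\Delta(Y|XQ).
\]
This proves \eqref{eq:super}. If $X$ and $Y$ are independent, then $c=0$. For the reverse inclusion in that case, take $(X,Q)$ independent of $(Y,Q')$, so that $\Delta(XY|QQ')=\Delta(X|Q)+\Delta(Y|Q')$.

\item 5) Let $p_X,p_Y$ be pmfs on the same alphabets at total variation distance $\epsilon$. Couple them so that $\Pr\{X\neq Y\}=\epsilon$. Conditioning on the indicator of this event bounds both $H(X_a|Y_a)$ and $H(Y_a|X_a)$ by $h(\epsilon)+\epsilon\log|\mathcal{X}_a|$. As $d_a\leq H(X_a|Y_a)$ and $d_0\leq\sum_aH(Y_a|X_a)$, we get
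\begin{equation}\label{eq:cont}
\SL(Y)\supseteq\SL(X)+Kh(\epsilon)+\epsilon\log N.
\end{equation}
The same holds with $X$ and $Y$ exchanged, which proves continuity.

Finally, choosing $Q$ amounts to writing $p_X$ as a finite mixture $\sum_q\lambda_qr_q$ of pmfs. By \eqref{eq:C} and \eqref{eq:D}, with $p_X$ fixed, $\Delta(X|Q)=\sum_q\lambda_q\phi(r_q)$ for a continuous map $\phi$ on the probability simplex. So the vectors $\Delta(X|Q)$ form the fibre over $p_X$ of the convex hull of the graph of $\phi$. The convex hull of a compact set in Euclidean space is compact (Carath\'eodory), so this fibre is compact and convex. Its sum with $\mathbb{R}_+^{K+1}$, which is $\SL(X)$, is therefore closed and convex.\qedhere
\end{trivlist}
\end{proof}

We now explain the wording of conditions 3 and 4. The third condition of \cite[Definition~3]{Ban} can be read as deducing \eqref{eq:sec}, without pooling, from $\ell_{\cT}\leq\delta$ for a single coalition. For $|\cT|=1$ we have just proved this. For larger coalitions, the computation in \cite{Ban} bounds $I(Y_{\cA\setminus\cT};Q|Y_{\cT})$, which is a coordinate of the \emph{pooled} tuple. The fourth condition there also asks for superadditivity beyond independent tuples, without giving a formula. Neither clause holds without qualification.

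\begin{proposition}\label{prop}
(i) For $K=3$ and $\cT=\{1,2\}$, the condition $\ell_{\cT}=0$ does not imply $\T(Y)\supseteq\T(YV)$.

(ii) For $K=2$ and dependent $X,Y$, either inclusion between $\T(XY)$ and $\T(X)+\T(Y)$ can fail.
\end{proposition}

\begin{proof}
Let $A,B$ be dependent bits whose joint pmf has full support. If $I(B;Q|A)=I(A;Q|B)=0$, then $p_{Q|A=u}=p_{Q|A=u,B=v}=p_{Q|B=v}$ for all $u,v$. Hence $Q$ is independent of $AB$, and $I(A;B|Q)>0$. It follows that neither $\T(A;B)$ nor $\T(A;B;*)$ has a point with $R_1=R_2=R_0=0$.

(i) Take $Y=(A;B;*)$ and $V=(B;A;*)$. Then $\ell_{\cT}=0$. The choice $Q=AB$ puts $(0,0,H(AB),0)$ in $\T(YV)$, and this point is not in $\T(Y)$.

(ii) For $X=(A;*)$ and $Y=(*;B)$, the origin is in $\T(X)+\T(Y)$ but not in $\T(XY)$. For $X=(A;B)$ and $Y=(B;A)$, it is in $\T(XY)$ but not in $\T(X)+\T(Y)$.
\end{proof}

Theorem~\ref{thm:main} supplies everything needed for the application to rates \cite[Corollary~7]{Ban}, which we state with an explicit error term.

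\begin{corollary}
Suppose that a $(\delta,t)$-private protocol, with boundedly many rounds and coin tosses, uses the setup $X^n$. Suppose also that its output takes values in the alphabet $\mathcal{Y}^m$ of $Y^m$ and is within total variation distance $\epsilon$ of $Y^m$. Then
\[
n\T(X)+\bigl(\delta+K+\epsilon m\log|\mathcal{Y}|\bigr)\subseteq m\T(Y).
\]
\end{corollary}

\begin{proof}
Let $V$ be the final views and $\hat Y$ the outputs. Conditions 1 and 2 give $\T(X^n)\subseteq\T(V)=\T(\hat YV)$. Condition 3 gives $\T(\hat YV)+\delta\subseteq\T(\hat Y)$. Now apply \eqref{eq:cont} to $\hat Y$ and $Y^m$, using $h\leq1$. By additivity and convexity, $\T(X^n)=n\T(X)$ and $\T(Y^m)=m\T(Y)$.
\end{proof}

No bound on the alphabet of $Q$ enters Theorem~\ref{thm:main}, but its proof provides one. By the Fenchel--Eggleston theorem \cite[p.~310]{CK}, a point in the convex hull of a connected compact subset of $\mathbb{R}^D$ is a mixture of at most $D$ points of that subset. Applied to the graph of $\phi$, this shows that $N+K$ values of $Q$ suffice. The coding theorem in \cite[Theorem~2]{Ban} is stated with $N+2$ values. We neither use nor prove that smaller bound for $K>2$, and leave its validity open.

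\appendix

\begin{proof}[Proof of Theorem~\ref{thm:code}]
\emph{Converse.} Let $R\in\T(X)$, and take a code as in Definition~\ref{def:T}. The RV $W_1$ is a function of $X^n$, so it takes at most $N^n$ values. By Fano's inequality,
\begin{align*}
I(X^n;W_1|X_a^n)&\leq H(W_a|X_a^n)+H(W_1|W_a)\\
&\leq n(R_a+\epsilon)+1+\epsilon n\log N.
\end{align*}
Also $C(X^n|W_1)\leq n(R_0+\epsilon)$. Additivity and convexity of $\SL$ give $\frac1n\Delta(X^n|W_1)\in\SL(X)$, and hence
\[
R+\bigl(\epsilon+\tfrac1n+\epsilon\log N\bigr)\in\SL(X).
\]
Let $n\to\infty$ and then $\epsilon\to0$. Since $\SL(X)$ is closed, $R\in\SL(X)$.

\smallskip
\emph{Achievability.} We use a maximal packing in the manner of Feinstein \cite{Fei}. The RV it produces plays the role of the one in the Ahlswede--K\"orner lemma, which \cite{Cs} invokes for two parties at zero genie rates.

Fix $p_{Q|X}$ and $\epsilon>0$. We show that $\Delta=\Delta(X|Q)$ meets the requirements of Definition~\ref{def:T}; this suffices because $\T(X)$ is upward closed. Put $\eta=\epsilon/(K+3)$, $J=I(X;Q)$ and $J_a=I(X_a;Q)$. Below, $x$, $x_a$ and $q$ denote values of $X^n$, $X_a^n$ and $Q^n$, and $p$ is the i.i.d.\ law of $(X^n,Q^n)$. For $p(q)>0$, let $G_q$ be the set of $x$ such that
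\begin{align}
p(x|q)&\leq2^{n(J+\eta)}p(x),\label{eq:up}\\
p(x_a|q)&\geq2^{n(J_a-\eta)}p(x_a)\quad\text{for all }a\in\cA.\label{eq:low}
\end{align}
By the weak law of large numbers, $\Pr\{X^n\notin G_{Q^n}\}\to0$.

Choose a maximal family of disjoint \emph{cells} $B_1,\dots,B_L$, each contained in some $G_q$ and each of probability at least $2^{-n(J+2\eta)}$. Then $L\leq2^{n(J+2\eta)}$. Let $B_0$ be the uncovered set. By maximality, $p(B_0\cap G_q)<2^{-n(J+2\eta)}$ for every $q$, so \eqref{eq:up} gives $p(B_0\cap G_q|q)\leq2^{-n\eta}$. Averaging over $q$,
\[
p(B_0)\leq\Pr\{X^n\notin G_{Q^n}\}+2^{-n\eta}\to0.
\]
For $w\geq1$, let $B_{w,a}=\{x_a:x\in B_w\}$. Summing \eqref{eq:low} over this set gives
\begin{equation}\label{eq:proj}
p(B_{w,a})\leq2^{-n(J_a-\eta)}.
\end{equation}

Party $a$ lists, in increasing order, the indices $w\geq1$ with $X_a^n\in B_{w,a}$. By \eqref{eq:proj} and \eqref{eq:J}, the expected length of the list is at most $2^{n(\Delta_a+3\eta)}$. Call the list \emph{long} if its length exceeds $2^{n(\Delta_a+4\eta)}$. By Markov's inequality, this has probability at most $2^{-n\eta}$.

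Let $W$ be the index $w$ with $X^n\in B_w$ if no list is long, and let $W=0$ otherwise. Then $\Pr\{W=0\}\to0$. If $W=0$, the genie sends $0$ to everyone. Otherwise it sends each party the position of $W$ in that party's list. Every party recovers $W$ exactly and outputs $W_a=W$. For large $n$, the message $M_a$ takes at most $1+2^{n(\Delta_a+4\eta)}\leq2^{n(\Delta_a+\epsilon)}$ values.

It remains to bound $C(X^n|W)$. Given $W=w\geq1$, the RV $X_a^n$ lies in $B_{w,a}$. The log-sum inequality and \eqref{eq:proj} therefore give
\[
D(p_{X_a^n|W=w}\|p_{X_a^n})\geq-\log p(B_{w,a})\geq n(J_a-\eta).
\]
Averaging over $w$ yields $I(X_a^n;W)\geq n(J_a-\eta)\Pr\{W\neq0\}$. Also $I(X^n;W)\leq\log(L+1)\leq n(J+2\eta)+1$. Applying \eqref{eq:J} to $(X^n,W)$ and then to $(X,Q)$, we obtain
\begin{align*}
\tfrac1nC(X^n|W)&\leq C(X)+J-\sum\nolimits_aJ_a+(K+2)\eta+o(1)\\
&=\Delta_0+(K+2)\eta+o(1).
\end{align*}
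This is at most $\Delta_0+\epsilon$ for all large $n$.
\end{proof}

\end{document}
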